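# The Complexity of Escaping from Local Minima of the k-Cardinality Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search for the node-weighted k-cardinality tree problem moves by swaps, which delete a leaf and attach a new one. Blum and Ehrgott showed that on graphs with exactly one trough and distinct weights, descent by swaps finds an optimal solution if it is assisted by a routine that rebuilds the edges of the tree. We ask what swaps achieve on their own when the weight may vary up to a given bound. On graphs with exactly one trough, deciding whether an optimal solution can be reached is NP-complete, although a shortest sequence of swaps can have length $2^{\Omega(\sqrt n)}$. Membership in NP holds for arbitrary weights and rests on a nested certificate of polynomial size. With two troughs the question is PSPACE-complete. The lower bounds use only the weights 1, 2 and 3. We also determine the components of the search graph when no bound is imposed.

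## 1 Introduction and Problem Formulation

### 1.1 The Problem

Let $G=(V,E)$ be a connected graph with $n$ nodes and weights $w:V\to\mathbb N$. Let $1\le k\le n-1$ and $K:=k+1$. A *solution* is a subtree of $G$ with $K$ nodes, and the k-cardinality tree problem asks for a solution of least total node weight. It is NP-hard, even on grid graphs [13].

A *swap* deletes a leaf of a solution and joins one further node to the remaining tree by a single edge. This may be the node just deleted. Swaps are reversible, and they define the neighbourhood $\mathcal N_{Swap}$ of Blum and Ehrgott [3].

A *trough* is a connected subgraph whose nodes have equal weight and whose neighbours are all heavier. If there is exactly one trough, the greedy algorithm is optimal [3], but swaps can still get stuck in a local minimum. For this reason [3] adds the Edge-Permutation-Algorithm (EPA), which chooses new edges on the current node set. With one trough and distinct weights, swaps and EPA together always reach an optimum.

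Metaheuristics leave local minima in another way, by accepting moves that do not improve the solution. We therefore ask how high swaps must climb in order to do the work of EPA.

**Escape problem.** Given $G,w,k$, a solution $T$ and a bound $B$, is there a sequence of swaps from $T$ to an optimal solution in which no solution weighs more than $B$?

Barriers of this kind determine, for example, how slowly simulated annealing has to cool [8].

### 1.2 Related Work

Leaf exchanges have been studied without weights. Lovász [12] showed that they connect the rooted spanning trees of a 2-connected graph. This was extended to 2-connected greedoids in [2], and Ziegler [14] proved a sharp quadratic bound on the number of exchanges for rooted graphs.

Under arbitrary edge exchanges, reachability is easy for spanning trees with a weight bound [10] and for unweighted subtrees [9]. It is PSPACE-complete for spanning trees with restrictions on the number of leaves [4], and for paths that slide through a graph [5]. NP-complete reachability problems are also known, for instance for independent sets in bipartite graphs [11], where sequences of polynomial length suffice. We know of no earlier result on the escape problem.

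### 1.3 Results

We show that the number of troughs governs the escape problem. With one trough it is NP-complete, and with two it is PSPACE-complete. The main work is membership in NP. The sequence itself cannot serve as a certificate, because there are instances with one trough and $O(d^2)$ nodes that need at least $2^d-1$ swaps.

Our certificate uses the fact that a sequence can be run, one edge changed, and the sequence run backwards. The device is familiar from reversible computation [1], and nested descriptions of long sequences are used in planning [6]. What has to be proved here is that every possible escape can be replaced by one with a short nested description.

Section 2 develops tools for modifying sequences of swaps, and Section 3 constructs the certificate. In Section 4 we find the components of the search graph. Section 5 contains the lower bounds.

## 2 Swaps that Preserve a Subtree

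### 2.1 Frames

We fix $B$ and call a solution *admissible* if its weight is at most $B$. We write $T\sim T'$ if swaps lead from $T$ to $T'$ through admissible solutions. Inclusion between subtrees refers to both nodes and edges.

**Definition 1** *A* **frame** *is a subtree $F$ of $G$ with at most $K$ nodes.*

- *In a subtree containing $F$, the* **parent** *of a node outside $F$ is its neighbour on the path to $F$. A node is* **bare** *if it is not a parent.*
- *We write $T\sim_F T'$ if swaps lead from $T$ to $T'$ through admissible solutions containing $F$, and delete no node of $F$. The equivalence classes are the* **$F$-classes**.

Outside $F$, the bare nodes are exactly the leaves. The first lemma moves a node together with all its descendants.

**Lemma 1** *Let $y$ be a leaf of a frame $F$ with incident edge $e$, and let $e'\in E$ join $y$ to another node of $F$. If $T\sim_F T_1$ and $y$ is bare in $T_1$, then $T\sim_{F-y}T-e+e'$.*

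**Proof:** Go from $T$ to $T_1$. There $y$ is a leaf, so one swap replaces $e$ by $e'$. Now run the sequence backwards with $e'$ in place of $e$. □

Next we give two conditions under which a frame can be enlarged.

**Definition 2** *A set $I\subseteq V$ is a* **lower set** *if none of its nodes is heavier than a node outside $I$. A leaf of a solution is* **$I$-spare** *for $F$ if it lies neither in $F$ nor in $I$, and is not adjacent in $G$ to a node of $I$. An $F$-class is* **$I$-rich** *if each of its solutions has such a leaf.*

**Lemma 2** *Let $F\subseteq F'$ be frames and $I$ a lower set containing $V(F')\setminus V(F)$. Let $T\supseteq F'$ and $T\sim_F T'$. Assume that*

*(a) $I\subseteq V(F')$, or*

*(b) the $F$-class of $T$ is $I$-rich.*

*Then $T\sim_{F'}T''$ for a solution $T''$ with the following properties. It contains all nodes of $T'$ that lie in $I$. Each of its nodes outside $F'$ belongs to $T'$ and has the same parent as in $T'$.*

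**Proof:** To every solution $S$ in the $F$-class of $T$ we assign admissible *images* containing $F'$. The solution $T$ will be its own image, and every image of $T'$ will have the required properties. It then suffices to show that the images of one solution, and those of two consecutive solutions $S=S^-+a$ and $S'=S^-+a'$, lie in one $F'$-class.

(a) For a subtree $S\supseteq F$, let $\hat S$ be the tree formed by $F'$ and the parent edges of the nodes of $S$ outside $F'$. The images of a solution $S$ are the $K$-node subtrees of $\hat S$ that contain $F'$. They gain only nodes of $I$ and lose only nodes outside $I$, so they are admissible.

Let $A\ne A'$ be images of $S$. Delete a node of $A\setminus A'$ farthest from $F'$, and attach a node of $A'\setminus A$ nearest to $F'$. This swap gives an image closer to $A'$, so all images of $S$ lie in one class.

If $\widehat{S^-}$ has at least $K$ nodes, then $S$ and $S'$ have a common image. Otherwise $V(F')\subseteq V(S^-)$, and $\hat S$ and $\hat S'$ are images that differ by the original swap.

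(b) It suffices to treat $F'=F+z$, since the $(F+z)$-class of $T$ is again $I$-rich. Let $e$ be the edge of $F'$ at $z$.

If $z\in S$, the only image of $S$ arises by replacing the parent edge of $z$ by $e$. If $z\notin S$, the images are the trees $S+z-x$, where $z$ is attached by $e$ and $x$ is a leaf of $S$ outside $F$ and $I$. Images exist by richness and are admissible. Two images of $S$ differ by a swap.

If $z\in S^-$, the images of $S$ and $S'$ differ by the original swap. Otherwise let $R:=S^-+z$, with $z$ attached by $e$. If $a=z$ or $a\notin I$, then $R$ is an image of $S$. If $a\in I\setminus\{z\}$, every image of $S$ has the form $R+a-x$ and differs from $R$ by a swap. The same holds for $S'$ and $a'$.

We are therefore done unless both $a$ and $a'$ lie in $I\setminus\{z\}$. In that case let $x$ be an $I$-spare leaf of $S$. It is not adjacent to $a'$, so it is also a leaf of $S'$. The images $S+z-x$ and $S'+z-x$ differ by a swap. □

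### 2.2 Greedy Completions

**Definition 3** *A* **ranking** *consists of a linear order $\prec$ on $V$, a nonempty initial segment $J$, and a neighbour $\pi(v)\prec v$ of every node $v$ except the first. We require $w(u)\le w(v)$ whenever $u\prec v$ and $v\notin J$.*

Until the end of Section 3.1 a ranking is fixed, and frames contain its first node unless stated otherwise. Let $V_y:=\{u:u\prec y\}$. The set $J$ is a lower set, and so is $V_y$ for $y\notin J$.

The *completion* $F^+$ of a frame $F$ is the solution obtained by adding the first $K-|V(F)|$ nodes outside $F$, each node $v$ with the edge $v\pi(v)$. Two facts will be used repeatedly.

- If $F\subseteq F'\subseteq F^+$, then $F'^+=F^+$.
- If $F$ contains $J$ and lies in an admissible solution, then $F^+$ is admissible, because the added nodes are lightest possible.

When $V_y\subseteq V(F^+)$, we write $F[y]$ for the subtree of $F^+$ on $V(F)\cup V_y$.

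**Definition 4** *For $u\in F$, the pair $(F,u)$ is* **clearable** *if $F^+$ is admissible and $u$ is bare in some solution of the $F$-class of $F^+$. An $F$-class is* **regular** *if $J\subseteq V(F)$ or the class is $J$-rich.*

**Lemma 3** *Let $y$ be a leaf of $F$ other than the first node, and let $(F,y)$ be clearable. If $y\in J$, assume that the $F$-class of $F^+$ is $J$-rich. Then $F^+\sim_{F-y}(F-y)^+$. If moreover $y\in(F-y)^+$, then $(F[y],y)$ is clearable and the $F[y]$-class of $F^+$ is regular.*

**Proof:** Suppose $y\notin(F-y)^+$. Then all nodes added in either completion precede $y$, and $(F-y)^+$ arises from $F^+$ by swapping $y$ for an earlier node. We have $y\notin J$, since otherwise $F^+$ would have no $J$-spare leaf. Hence the swap does not increase the weight.

Suppose $y\in(F-y)^+$. Then both completions contain $V_y$, and they differ at most in the edge attaching $y$. Apply Lemma 2 with $F'=F[y]$ to a sequence that makes $y$ bare. Use (a) with $I=V_y$ if $y\notin J$, and (b) with $I=J$ otherwise. This shows that $(F[y],y)$ is clearable, and in both cases the class is regular. Since $y$ is a leaf of $F[y]$, Lemma 1 with $e'=y\pi(y)$ finishes the proof. □

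The *core* of an $F$-class consists of $F$ and all nodes that occur in the class but are never leaves. Such a node outside $F$ is never deleted, and its parent is again in the core. The core is therefore a frame contained in every solution of the class.

**Lemma 4** *Let $T$ belong to a regular $F$-class with core $C$. There are frames*

$$C=F_0\subset F_1\subset\dots\subset F_m=T,\qquad F_i=F_{i-1}+y_i,$$

*such that $T\sim_{F_i}F_i^+$ for all $i$, and each pair $(F_i,y_i)$ satisfies the assumptions of Lemma 3.*

**Proof:** We construct the frames downwards, starting with $T=T^+$. Let $F_i\supsetneq C$ and $T\sim_{F_i}F_i^+$. Some node of $F_i\setminus F$ is a leaf in a solution of the $F$-class. Follow a sequence from $T$ until this first happens. Up to then no node of $F_i$ is deleted.

Hence some node of $F_i\setminus F$ is a leaf in a solution of the $F_i$-class of $T$. Choose such a node as $y_i$, outside $J$ if possible. It is a leaf of $F_i$, it is not in $C$, and $(F_i,y_i)$ is clearable.

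If $y_i\in J$, then $J\not\subseteq V(F)$, so the $F$-class is $J$-rich. By the choice of $y_i$, a $J$-spare leaf of a solution in the $F_i$-class cannot lie in $F_i$. Thus the $F_i$-class is $J$-rich as well. Lemma 3 now gives $T\sim_{F_{i-1}}F_{i-1}^+$. □

Lemma 2 exploits the presence of spare leaves. The next lemma exploits their absence.

**Lemma 5** *Let $y\notin J$, and let $\Phi$ be a frame, which need not contain the first node. Let $S\supseteq\Phi$ be an admissible solution with no $V_y$-spare leaf for $\Phi$. Let $F$ be a frame containing $y$ such that $F^+$ is admissible and*

$$V(\Phi)\subseteq V(F)\subseteq V(S)\cup V_y .$$

*Then $(F,y)$ is clearable.*

**Proof:** We use downward induction on $y$. There is nothing to prove if $y$ is bare in $F^+$. Otherwise the completion adds a node later than $y$, so $F[y]$ is defined.

We extend $F[y]$ to a solution $T_1$ by attaching nodes of $S$ one at a time, never to $y$. To see that this is possible, let $x$ be a node of $S$ outside the current frame. In $S$ there is a path from $x$ to $\Phi$, and a path from $x$ away from $\Phi$ to a leaf. They share only $x$, so one of them avoids $y$. The leaf lies in $V_y$ or has a neighbour there. In either case we obtain a path from $x$ to the current frame that avoids $y$. We attach its last node before it first meets the frame.

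The solution $T_1$ contains $V_y$, and its other nodes belong to $S$. Hence $w(T_1)\le w(S)$, and all intermediate frames have admissible completions. Each attached node $y'$ is later than $y$, so $S$ has no $V_{y'}$-spare leaf. The induction hypothesis and Lemma 3 apply to every step and give $F^+\sim_F T_1$. In $T_1$ the node $y$ is bare. □

## 3 Short Certificates for Graphs with One Trough

### 3.1 Certified Chains

**Definition 5** *A* **certified chain** *is a sequence of frames $F_0\subset\dots\subset F_m$ with $F_i=F_{i-1}+y_i$, such that $F_m$ is a solution and all $F_i^+$ are admissible. Each step must be of one of three types.*

1. *$F_{i-1}^+=F_i^+$, or $y_i\notin F_{i-1}^+$.*
2. *$y_i\notin J$, and an admissible solution is supplied that contains $F_i$ and has no $V_{y_i}$-spare leaf for $F_i$.*
3. *$y_i\in F_{i-1}^+$, and a certificate for $(F_i[y_i],y_i)$ is supplied.*

*A* **certificate for $(F,u)$** *is a certified chain with $F\subseteq F_0\subseteq F^+$ such that no node outside $F$ has parent $u$ in $F_m$.*

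These conditions can be checked in time polynomial in the size of the instance and the total number of chains.

A certified chain proves $F_0^+\sim_{F_0}F_m$, so a certificate proves that $(F,u)$ is clearable. Indeed, in a step of type 1 the two completions are equal or differ by a swap. Type 2 is covered by Lemmas 5 and 3. Type 3 follows from Lemma 1, by induction on the depth of nesting.

To bound the size, consider for each node $v$ its *$\pi$-path* $v,\pi(v),\pi(\pi(v)),\dots$ Let $Z(F,u)$ be the set of nodes outside $F$ whose $\pi$-path first meets $F$ in $u$.

**Lemma 6** *Let $(F,u)$ be clearable, and let the $F$-class of $F^+$ be regular. Then $(F,u)$ has a certificate with at most $|Z(F,u)|+1$ chains in total.*

**Proof:** We use induction on $|Z(F,u)|$. Among the solutions of the class in which $u$ is bare, choose $T$ with the least sum of node positions in $\prec$. Subject to this, minimize the number of nodes $v\notin F$ whose parent is not $\pi(v)$.

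Take the chain of Lemma 4 for $T$. Its first member is the core, which lies between $F$ and $F^+$. Consider a step $i$ that cannot be given type 1 or 2, and write $y=y_i$. Then $y\in F_{i-1}^+$, and the parent of $y$ in $T$ is not $\pi(y)$. We claim that

$$y\in Z(F_{i-1},u).\tag{1}$$

Suppose not, and let $P$ be the $\pi$-path from $y$ up to its first node in $F_{i-1}$. Put $I=J$ if $y\in J$, and $I=V_y$ otherwise. The $F_i$-class of $T$ is $I$-rich, by Lemma 4 in the first case and because type 2 is unavailable in the second.

The inner nodes of $P$ precede $y$, so they lie in $I$ and in $F_i^+$. Let $F'$ be the subtree of $F_i^+$ formed by $F_i$ and these nodes. Lemma 2(b), applied to $F_i^+\sim_{F_i}T$, yields $F_i^+\sim_{F'}T''$. The node $y$ is a leaf of $F'$, and $\pi(y)\in F'$. We may therefore replace the edge attaching $y$ by $y\pi(y)$ throughout this sequence. The new sequence starts at $F_{i-1}^+$, so its last solution $\tilde T$ belongs to our $F$-class.

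In $\tilde T$, every node $v$ of $P$ except the last has parent $\pi(v)\ne u$. All other nodes outside $F$ have the same parent as in $T$. Hence $u$ is bare in $\tilde T$.

Compared with $T$, the solution $\tilde T$ gains only nodes of the initial segment $I$ and loses only nodes outside it. If the node sets differ, the sum of positions has decreased. If they agree, fewer nodes have a parent other than $\pi(v)$. Both cases contradict the choice of $T$, which proves (1).

Now put $Z_i:=\{y_i\}\cup Z(F_i[y_i],y_i)$. The $\pi$-path of a node of $Z_i$ first meets $F_i$ in $y_i$. By (1) it first meets $F_{i-1}$ in $u$. Thus

$$Z_i\subseteq Z(F_{i-1},u)\setminus Z(F_i,u).$$

Since $Z(F,u)\supseteq Z(F_0,u)\supseteq Z(F_1,u)\supseteq\cdots$, the sets $Z_i$ of the steps under consideration are disjoint subsets of $Z(F,u)$. By Lemma 3 and induction, each of these steps can be given type 3 with at most $|Z_i|$ chains. Summing gives the bound. □

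**Lemma 7** *If $T$ and $T'$ belong to the same regular $F$-class, then $T\sim_F T'$ has a certificate of polynomial size.*

**Proof:** Take the chains of Lemma 4 from the common core to $T$ and to $T'$. By Lemmas 3 and 6, each step has type 1 or can be given type 3 with at most $n$ chains. □

### 3.2 Search Without a Frame

Now let $G$ have exactly one trough. Then every nonempty proper lower set is adjacent to a lightest node outside it [3, Lemma 1]. Consequently there is a ranking $v_1\prec\dots\prec v_n$ with nondecreasing weights and $J=\{v_1\}$, which we call *standard*. Let $D_j$ be the tree formed by the edges $v\pi(v)$ on $v_1,\dots,v_j$. The solution $D_K$ is optimal.

For this ranking, every class of a frame containing $v_1$ is regular. A sequence of swaps may delete $v_1$, however, and the next lemma deals with this.

**Lemma 8** *Let $j<K$, and let $T\supseteq D_j$ be admissible. Assume that every node of $D_j$ is a leaf in some solution $S\sim T$. Then $T\sim T^*$ for some $T^*\supseteq D_{j+1}$, and this has a certificate of polynomial size.*

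**Proof:** Let $I=V(D_j)$, $v=v_{j+1}$ and $p=\pi(v)$. If $v\notin T$, delete a leaf outside $I$ and attach $v$ to $p$. If $T$ contains the edge $pv$, take $T^*=T$.

Otherwise let $\Phi$ be the path in $T$ from $v$ to $D_j$, let $q\in I$ be its last node, and put $F=\Phi\cup D_j$. No node of $\Phi$ can be deleted before $v$ or $q$ is a leaf. By our assumption on $q$, one of them is therefore a leaf in some solution of the $\Phi$-class of $T$.

*Case 1: $v$ is a leaf in some solution of this class.* By Lemma 2(a), $v$ is also a leaf in some $T''\sim_F T$. Lemma 7 certifies this relation, and one more swap attaches $v$ to $p$.

*Case 2: $v$ is never a leaf in this class.* Then $q$ is a leaf in one of its solutions.

We first show that the class is $I$-rich. Suppose that a member $S$ has no $I$-spare leaf for $\Phi$. Lemma 2(a) gives $T\sim_F S''$ with $V(S'')\subseteq V(S)\cup I$. Build $S''$ from $F$ one node at a time. Every added node is later than $v$, so Lemmas 5 and 3 give $S''\sim_F F^+$. As $V_v=I$, Lemma 5 also shows that $(F,v)$ is clearable. Hence $v$ can be made a leaf, a contradiction.

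We now change the ranking. Order $I$ by distance from $q$ in $D_j$, let $\pi$ point towards $q$ along $D_j$, and put $J=I$. The remaining nodes are unaffected. This is a ranking with first node $q$, and the $\Phi$-class of $T$ is regular for it.

Let $p=p_0,\dots,p_s=q$ be the path in $D_j$. Put $p_{-1}=v$, and let $p_{s+1}$ be the neighbour of $q$ on $\Phi$. Let $\Gamma$ be the cycle in $T+pv$, and define

$$T_i=T+pv-p_{i-1}p_i,\qquad \Gamma_i=\Gamma-p_{i-1}p_i\qquad(0\le i\le s+1).$$

Then $T_0=T$ and $T_{s+1}\supseteq D_{j+1}$. For $i=0,\dots,s$ we certify $T_i\sim T_{i+1}$, assuming inductively that $T_i\sim_\Phi T$.

Let $F'$ consist of $\Phi$ and the path $v,p_0,\dots,p_{i-1}$. By Lemma 2(b), a sequence from $T_i$ that preserves $F'$ makes $q$ a leaf. If $i=s$, then $F'=\Gamma_s$. If $i<s$, the edge $p_{s-1}q$ disappears, so one of $p_i,\dots,p_{s-1}$ is deleted. The first of these to be deleted must be $p_i$. In both cases $p_i$ is a leaf in a solution of the $\Gamma_i$-class of $T_i$.

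This class is $I$-rich, because it lies in the $\Phi$-class of $T$ and $V(\Gamma_i)\subseteq V(\Phi)\cup I$. Lemma 7 therefore certifies that $p_i$ can be made a leaf within it. Lemma 1 then gives $T_i\sim_{\Gamma_i-p_i}T_{i+1}$. For $i<s$ the frame $\Gamma_i-p_i$ contains $\Phi$, and the induction continues. □

**Theorem 1** *On graphs with exactly one trough and arbitrary weights, deciding whether $T\sim T'$ for two given solutions is in NP. In particular, the escape problem on these graphs is in NP.*

**Proof:** Let $T\sim T'$. If the earliest node $z$ of a solution is not $v_1$, we can delete a leaf other than $z$ and attach $\pi(z)$ without increasing the weight. Thus fewer than $n$ swaps lead from each of $T$ and $T'$ to a solution containing $D_1$.

Let $j$ be least such that $j=K$ or some node $q$ of $D_j$ is a leaf in no solution $S\sim T$. Repeated use of Lemma 8 leads from $T$ and $T'$, with certificates, to solutions $U$ and $U'$ containing $D_j$.

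If $j=K$, then $U=U'$. Otherwise $q$ is never deleted, so $U\sim_{\{q\}}U'$. Lemma 2(a) gives $U\sim_{D_j}U'$, which Lemma 7 certifies.

For the escape problem we also guess $T'$ and check that $w(T')=w(D_K)$. □

## 4 The Components of the Search Graph

The same tools tell us which solutions are joined by swaps when there is no bound. Call a node $v$ *blocked* if every component of $G-v$ has fewer than $k$ nodes. A blocked node belongs to every solution and is never a leaf.

**Theorem 2** *In any connected graph, two solutions are joined by a sequence of swaps if and only if they contain the same path between every two blocked nodes.*

**Proof:** No node on such a path can ever be deleted, so the condition is necessary.

For the converse, give all nodes weight 1 and let $B=K$. There is one trough, and every order in which each node but the first has an earlier neighbour yields a ranking with $|J|=1$. Fix one of these as the standard ranking.

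Consider the component of a solution $T$. If every node occurring in it is sometimes a leaf, then no node is blocked, and the proof of Theorem 1 shows that the component contains $D_K$.

Otherwise the component is a $\{q\}$-class for a node $q$ that is never a leaf. Let $C$ be its core. By Lemma 4 the component contains $C^+$ for every such ranking whose first node lies in $C$. We claim that every node $u$ of degree at most one in $C$ is blocked.

Suppose that $G-u$ has a component $H$ with at least $k$ nodes. Rank $u$ first and the nodes of $H$ next, so that only the first node of $H$ is mapped to $u$ by $\pi$. If $u$ has a neighbour in $C$ that lies in $H$, let this be the first node of $H$. The completion $C^+$ adds only nodes of $H$. If $C-u$ is empty or lies in $H$, then $u$ is a leaf of $C^+$. Otherwise another leaf of $C$ is a leaf of $C^+$. Both are impossible.

All blocked nodes lie in $C$, so $C$ is the smallest subtree of $T$ containing them. Hence, if no node is blocked, all solutions are joined to $D_K$. Otherwise two solutions satisfying the condition have the same core $C$, and both are joined to $C^+$. □

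A 2-connected graph has no blocked node, so its search graph is connected, in agreement with [2, 12]. The statement in [3, Section 5.1] that the search graph is connected does not hold for all graphs, however. Take a triangle, attach a path of two further nodes to each of two corners, and let $k=5$. Both corners are blocked, and a solution can join them either directly or through the third corner.

## 5 Lower Bounds

### 5.1 Guards

In our constructions, nodes of weight 1 are called *light* and nodes of weight 2 *middle*. There is one node $x$ of weight 3. Each graph contains light nodes $r,r',y_0$ and the edges $rr'$, $ry_0$, $rx$ and $xy_0$. The nodes $r'$ and $x$ have no other neighbours. For a number $b$ chosen later, there are $b+1$ middle *parking nodes*, adjacent only to $r$. All other middle nodes are called *active*.

The starting solution $T$ contains all light nodes, the path $r,x,y_0$ and exactly $b$ middle nodes. This determines $k$, and we put $B=w(T)$. Note that $T$ is a local minimum.

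Every admissible solution containing $x$ contains all light nodes and exactly $b$ middle nodes. In such a solution $r$ is not a leaf, and we take parents with respect to $r$. By exchanging with parking nodes, we can delete any active leaf, and we can attach an active node whenever fewer than $b$ are present.

The optimal solutions consist of all light nodes and $b+1$ middle nodes. To reach one we must delete $x$, and before that $y_0$ must become a leaf. Conversely, if $y_0$ can be made a leaf, Lemma 1 leads to $T-xy_0+ry_0$. One swap then replaces $x$ by a parking node. Thus *escape is possible if and only if $y_0$ can be made a leaf*. We consider sequences only up to the first such moment.

**Definition 6** *A* **guard** *at a light node $y$ is given by $c$ nonempty sets of active nodes, called clauses. For each clause it has a new light* **pendant** *and a new middle* **connector**. *The pendant is adjacent to $y$ and the connector. The connector is adjacent to the pendant and the nodes of the clause.*

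In $T$, every pendant is a child of its guarded node and no connector is present. Guards have two properties.

- **(G1)** If $y$ is a leaf, then all its connectors and a node of each of its clauses are present. Indeed, the parent of a pendant must be its connector, and the parent of the connector must lie in the clause.
- **(G2)** Suppose that the descendants of $y$ are exactly its pendants, that every clause has a node present, and that at most $b-c$ active nodes are present, none of them connectors. Then we can attach the connectors and move the pendants to them, which makes $y$ a leaf. After reattaching $y$ to another node of the original solution, other than one of its pendants or a parking node, we can return the pendants and delete the connectors.

### 5.2 Graphs with One Trough

In the next two constructions the light nodes induce a connected subgraph, and every other node has a light neighbour. Hence there is exactly one trough. All middle nodes of $T$ are parking nodes.

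**Theorem 3** *The escape problem is NP-complete on graphs with exactly one trough. It remains so for weights in $\{1,2,3\}$ and $B=w(T)$.*

**Proof:** Membership is Theorem 1. Take a formula in conjunctive normal form with $m$ variables, and add for each variable the clause consisting of its two literals. Let $c$ be the number of clauses. Create a middle node adjacent to $r$ for each literal, put a guard with these clauses at $y_0$, and let $b=m+c$.

If $y_0$ is a leaf, then by (G1) and the choice of $b$ exactly one literal of each variable is present, and these literals satisfy the formula. Conversely, attach the literals of a satisfying assignment to $r$ and use (G2). □

The next construction reproduces the classical Chinese rings puzzle.

**Theorem 4** *For every $d\ge1$ there is an instance with $O(d^2)$ nodes, exactly one trough, weights in $\{1,2,3\}$ and $B=w(T)$, in which escape is possible but takes at least $2^d-1$ swaps.*

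**Proof:** Add a path $y_0,y_1,\dots,y_d$ of light nodes, which belongs to $T$. For $1\le j\le d$ add middle nodes $h_j$ and $g_j$ adjacent to $r$, and join $h_j$ to $y_j$. For $0\le i\le d$ put a guard with $d$ clauses at $y_i$. Its $j$-th clause is $\{h_j\}$ if $j\le i+1$, and $\{g_j\}$ otherwise. Let $b=2d$.

For $1\le j\le d$ put $\beta_j=0$ if the parent of $y_j$ is $y_{j-1}$, and $\beta_j=1$ otherwise. Suppose that $y_i$ is a leaf, where $i<d$. By (G1) the active nodes present are exactly its connectors and its clause nodes. The nodes $y_{i+1},\dots,y_d$ and their pendants induce a tree in $G$, and the only neighbours of this tree that are present are $y_i$ and $h_{i+1}$. Since $y_i$ is not a parent, the tree hangs from $h_{i+1}$. Therefore

$$(\beta_{i+1},\dots,\beta_d)=(1,0,\dots,0).\tag{2}$$

A swap changes at most one bit, and $\beta_i$ with $i<d$ can change only when (2) holds. Let $f_i$ be the least number of changes, under this rule, that take $(\beta_i,\dots,\beta_d)$ from $(0,\dots,0)$ to $(1,0,\dots,0)$ or back. The later bits must reach (2) before the first change of $\beta_i$, and must return to zero after its last change. This is also sufficient. Hence $f_d=1$ and $f_i=2f_{i+1}+1$. All bits are zero in $T$, and (2) must hold with $i=0$ when $y_0$ is a leaf. So at least $f_1=2^d-1$ swaps are needed.

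It remains to realize each permitted change. Represent $\beta$ by the solution in which $r,h_j,y_j$ is a path whenever $\beta_j=1$, no other active nodes are present, and all pendants are children of their guarded nodes. If $\beta_i$ may change, every active node present is a clause node of $y_i$, and the descendants of $y_i$ are its pendants. Attach its missing clause nodes to $r$, move $y_i$ by (G2), and delete the active nodes no longer needed. At $\beta=(1,0,\dots,0)$ the same procedure makes $y_0$ a leaf. □

On these instances a single call of EPA makes $x$ a leaf, after which one swap gives an optimum. EPA can thus replace exponentially many swaps that do not worsen the solution.

With larger weights, Theorems 3 and 4 also hold under each of the two stronger assumptions used in [3].

- *No hurdles.* A hurdle is a connected subgraph that is met by a minimum weight path between two of its neighbours, both lighter than all its nodes. Replace the weights $1,2,3$ by $1,n,n+1$ and keep $B=w(T)$. The proofs are unchanged. The two neighbours would have to be light, and minimum weight paths between light nodes now use only light nodes. So there is no hurdle.
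- *Distinct weights.* Take a standard ranking in which the parking nodes come first among the middle nodes. Replace $w(v_i)$ by $n^2w(v_i)+i$ and $B$ by $n^2B+n^2-1$, which now exceeds the starting weight. There is still one trough, the admissible solutions are unchanged, and the solution reached in Section 5.1 is still optimal.

### 5.3 Graphs with Two Troughs

We use the following theorem of Gopalan, Kolaitis, Maneva and Papadimitriou [7]. Given a 3-CNF formula $\psi$ and satisfying assignments $\sigma$ and $\tau$, it is PSPACE-complete to decide whether $\tau$ can be reached from $\sigma$ by changing one variable at a time while keeping $\psi$ satisfied.

**Theorem 5** *The escape problem is PSPACE-complete on graphs with exactly two troughs, even for weights in $\{1,2,3\}$ and $B=w(T)$.*

**Proof:** In polynomial space we can compute the optimal value and guess the swaps one by one. Membership follows from Savitch's theorem.

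Let $\psi$ have $m$ variables. Add two adjacent light nodes $y$ and $y'$. Each has its own *track* of $m$ layers, where a layer consists of two middle nodes representing the literals of one variable. Consecutive layers are completely joined. The first layer is joined to $r$, and the last to the owner of the track. A choice of one node per layer spells a pair $(\alpha,\alpha')$ of assignments.

Let $\varphi$ be a set of clauses saying that $\alpha$ and $\alpha'$ satisfy $\psi$ and differ in at most one variable. The last condition takes four clauses per pair of variables. Include the $2m$ layers as further clauses, and let $c$ be the total number.

Put guards with the clauses $\varphi$ at $y$ and at $y'$. At $y_0$ put a guard with the $2m$ singleton clauses that spell $(\tau,\tau)$, repeated so that there are $c$ of them. Let $b=2m+c$. In $T$, both $y$ and $y'$ are joined to $r$ by the paths in their tracks that spell $\sigma$, and the other $c$ middle nodes are parking nodes.

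The light nodes induce two components. The node $x$ and each component induced by the middle nodes have a light neighbour. So there are exactly two troughs.

Suppose that $\tau$ can be reached from $\sigma$. Let both paths spell $\alpha$, and let $\alpha^*$ be the next assignment. Using (G2), attach $y$ to $y'$. Dismantle the path in the track of $y$ and build the one for $\alpha^*$. Since $(\alpha^*,\alpha)$ satisfies $\varphi$, we can attach $y$ to its end by (G2). Then treat $y'$ in the same way. When both paths spell $\tau$, (G2) makes $y_0$ a leaf.

For the converse, call a moment *critical* if one of $y,y',y_0$ is a leaf, and denote that leaf by $\ell$. By (G1) and the choice of $b$, the active nodes are then the connectors of $\ell$ and exactly one node per layer. In particular $\ell$ is unique, and the tracks spell a pair satisfying $\varphi$. We show by induction on time that both assignments of this pair can be reached from $\sigma$.

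Choose $z\in\{y,y'\}\setminus\{\ell\}$ whose path to $r$ avoids the other one of $y,y'$. If $\ell\in\{y,y'\}$, the remaining node qualifies because $\ell$ is a leaf. If $\ell=y_0$, at least one of the two qualifies.

The path from $z$ to $r$ has not changed since $z$ was last attached, or since the start if $z$ was never moved. At that time no connectors other than those of $z$ were present, and now only those of $\ell$ are present. So the path contains no connector, and hence no pendant. It must run through all layers of the track of $z$.

This track therefore spells the same assignment as at an earlier critical moment or at the start. By induction that assignment can be reached from $\sigma$. Since the present pair satisfies $\varphi$, so can the other one.

If $y_0$ becomes a leaf, the pair is $(\tau,\tau)$. Hence $\tau$ can be reached from $\sigma$. □

## 6 Conclusions

We have asked how high leaf swaps must climb to reach an optimal k-cardinality tree. With one trough the optimum is found greedily, yet the escape problem is NP-complete and an escape may need $2^{\Omega(\sqrt n)}$ swaps. The single trough still guarantees that every positive answer has a short certificate. A second trough destroys this property unless NP = PSPACE.

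The results also clarify the role of the Edge-Permutation-Algorithm. Without it the search graph can be disconnected, and a search that never exceeds its starting weight can be exponentially slower.

Our hard instances have nodes of large degree. The complexity of the escape problem on grid graphs remains open.
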